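\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\df}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Lat}{\textsf{Or-Latent}}
\newcommand{\Den}{\textsf{Or-Density}}
\newcommand{\Met}{\textsf{Or-Metropolis}}
\newcommand{\Gib}{\textsf{Or-Gibbs}}
\newcommand{\Prox}{\textsf{Or-Proximal}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{{\bf Sampling Location Mixtures from Conditional Draws:\\
The Optimal Diameter Exponent Is $3/2-\sqrt2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

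\begin{abstract}
For mixtures of translates of a strongly log-concave density on $\R^d$,
with $L$-smooth potential and locations of diameter $R$, Qin (2026) proved
mixing-time bounds proportional to $\exp(LR^2/4)$. We determine how far
the exponent can be lowered by changing the algorithm. Suppose that the
component density is known and that the target is accessed through exact
draws of the latent location given the state, as in data augmentation.
As $LR^2\to\infty$, $\exp[(3/2-\sqrt2+o(1))LR^2]$ draws suffice, up to a
factor polynomial in the dimension and the condition number. This many are
necessary for Gaussian components when $d\geq(LR^2)^2$. The lower bound
persists if the algorithm may also use exact Metropolis, tempering, and
single-coordinate Gibbs steps, and log-density evaluations with error
tolerance $e^{-o(LR^2)}$. For Gaussian components we obtain matching
exponents for such evaluations alone, and for exact proximal draws with
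step size $\eta$, where $L$ is replaced by $L/(1+L\eta)$.
\end{abstract}

\section{Introduction}

Distance between components is the basic obstacle to sampling from a
location mixture. \citet{qin} quantified its effect on random-walk
Metropolis, proximal, and Gibbs samplers. When the locations have diameter
$R$ and the component potential is $L$-smooth, those bounds grow like
$\exp(LR^2/4)$, whatever the mixing distribution. The same article points
to tempering as a possible route to a polylogarithmic dependence on $R$.

We ask for the best dependence on $R$ that any algorithm can guarantee
uniformly over the mixing distribution. For the forms of access studied
here, it is still exponential, with $1/4$ replaced by
\[
c_\star=\frac32-\sqrt2=0.0857\ldots.
\]

We first describe the targets and the access. Let $e^{-\xi}$ be a
probability density on $\R^d$, where $\xi$ is $a$-strongly convex with an
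$L$-Lipschitz gradient. Let $\nu$ be a probability measure on $\R^d$ whose
support has diameter at most $R$. The target density, and the conditional
law of the location $M$ given the state $x$, are
\[
f(x)=\int e^{-\xi(x-m)}\,\nu(\df m),\qquad
\nu_x(\df m)=\frac{e^{-\xi(x-m)}\,\nu(\df m)}{f(x)}.
\]
In the notation of \citet{qin}, $\nu$ is the law of $m(Z)$. In the
\emph{Gaussian case}, $e^{-\xi}$ is the $\mathrm N_d(0,I_d/L)$ density.
Rescaling turns $(a,L,R)$ into $(a/L,1,\sqrt LR)$, and all formal
statements take $L=1$.

An algorithm knows $\xi$ and $R$, but not $\nu$. It may be randomized and
adaptive, and it returns one point. Its cost is the maximal number of calls
it makes to the following oracles.

\begin{itemize}
\item \Lat: Given $x$, return an exact draw from $\nu_x$. Alternating this
draw with a draw from the selected component gives the data augmentation
chain that \citet{qin} denotes by $\bar K_0$.

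\item \Den: Given $x$, return $\log f(x)+c_0$, $\nabla\log f(x)$, and
$\Delta\log f(x)$, each with error at most $\delta\in(0,1/10]$ in units
where $L=1$. The constant $c_0$ is unknown, and the errors are an unknown
measurable function of $x$.

\item \Met: Given $x,x'$, $\theta>0$, and $\beta,\beta'\in[0,1]$, toss a
coin with exact success probability
$1\wedge[\theta f(x')^{\beta'}/f(x)^\beta]$. This implements random-walk
Metropolis, simulated tempering, and parallel tempering.

\item \Gib: Given $x$ and $i$, return an exact draw of the $i$th coordinate
from its conditional law given the others.

\item \Prox: Given $y$, return an exact draw from the density proportional
to $f(x)\exp[-\|x-y\|^2/(2\eta)]$, where $\eta>0$ is fixed.
\end{itemize}

\subsection{A glimpse of complexity results}

The table shows, to leading order, the logarithm of the worst-case cost of
reaching total variation error $1/4$. See
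Corollaries~\ref{cor:density}, \ref{cor:latent}, and~\ref{cor:proximal}.

\begin{center}
\begin{tabular}{llll}
\toprule
Access & Components & Exponent in \citet{qin} & Optimal exponent\\
\midrule
\Lat & worst case over $\xi$ & $LR^2/4$ & $c_\star LR^2$\\
\Den & Gaussian & $LR^2/4$ & $c_\star LR^2$\\
\Prox & Gaussian & $LR^2/[4(1+L\eta)]$ & $c_\star LR^2/(1+L\eta)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
Write $\varrho^2$ for $LR^2$ in the first two rows and for
$LR^2/(1+L\eta)$ in the third. The last column refers to the regime where
$\varrho\to\infty$, $d\geq\varrho^4$, and each of $d$, $L/a$, $1/\delta$,
and $1+1/(L\eta)$ is $e^{o(\varrho^2)}$.

A sharper analysis of $\bar K_0$ could not reach $c_\star$. For two equally
weighted Gaussian components $f_1,f_2$ at distance $R$, its spectral gap is
\[
\int\frac{2f_1f_2}{f_1+f_2}\leq\int\sqrt{f_1f_2}=e^{-LR^2/8}.
\]
The optimal algorithm uses the same draws and is exponentially faster.

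\emph{Where the constant comes from.}
The following picture is informal; take $L=1$. A high-dimensional cloud of
light components at radius $r$ can hide a heavy component at distance $s$
from its center. Probes from $\mathrm N_d(0,\tau I_d)$ reach further as
$\tau$ grows, but they also magnify the cloud by $e^{(\tau-1)r^2/2}$. The
heavy component dominates at a probe with probability about
\[
\exp\left\{-\frac{[s^2+(\tau-1)r^2]^2}{8s^2\tau}\right\}.
\]
The best probe has $\tau=s^2/r^2-1$ and exponent $r^2(s^2-r^2)/(2s^2)$.
The diameter constraint is $r^2+s^2\leq R^2$, under which the exponent is
largest at $s^2=R^2/\sqrt2$, where it equals $c_\star R^2$. Our sampler
exploits the same constraint. A wide cloud obstructs the search, but once
seen, it confines all other locations to a smaller ball.

\emph{Scope.}
We count oracle calls only, so computations involving just the known
function $\xi$ are free. The lower bound does not cover algorithms that
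read $\log f$ to infinite precision. For non-Gaussian components, our upper
bound needs latent draws.

\subsection{Related work}

The bound $\mathrm{Gap}(\bar K_0)\geq e^{-LR^2/4}$ is Corollary~20 of
\citet{qin}. For the proximal sampler, \citet[Theorem~2.5]{cly} had
obtained the exponent $R^2/(4\eta)$. Functional inequalities with constants
$e^{O(R^2)}$ for Gaussian mixtures appear in \citet{ccn}. These results
concern particular dynamics, and we know of no earlier determination of the
best diameter exponent over all algorithms.

\citet{glr} and \citet{zhou} prove polynomial guarantees for simulated
tempering on finite location mixtures. Those guarantees deteriorate with
the smallest mixture weight. In our example that weight is
$e^{-\Theta(R^2)}$, so there is no conflict.

The closest lower bound is in \citet[Appendix~F]{glr}. It hides a narrow
Gaussian under a wider one, and gives a bound exponential in $d$ for
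perturbed mixtures with unequal variances. Our cloud plays the part of the
wider Gaussian. \citet{hz} treat general smooth targets, and \citet{xp} use
hidden centers to bound smoothed-score queries. Hiding one point behind a
ball is familiar from oracle bounds for convex bodies \citep{brieden}, and
the fact that a Gaussian polytope contains a ball goes back to
\citet{gluskin}.

The sampler combines several known devices: a temperature ladder
\citep{mp}, the ball update of \citet{bc}, and the pseudo-marginal practice
of keeping a noisy estimate in the state \citep{ar}. Its analysis uses the
superadditivity of Metropolis Dirichlet forms, which is Condition~(A) of
\citet{qin}, and the spectral gap bound of \citet{alpw}.

\subsection{Article Organization}

Section~\ref{sec:prelim} collects facts about Metropolis chains.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper}
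constructs the matching sampler. Section~\ref{sec:applications} applies
both to the rows of the table. Technical proofs are in
Appendix~\ref{app:proofs}.

\section{Preliminaries: Metropolis Chains with Noisy Reports}
\label{sec:prelim}

From now on, $L=1$ and $R\geq R_0$ for a sufficiently large universal
constant $R_0$. The letter $C$ denotes a universal constant that may change
from line to line. Write $\E_x$ for expectation under $M\sim\nu_x$, and
$\mathrm{Var}_xM=\E_x\|M-\E_xM\|^2$. In the Gaussian case,
\begin{equation}\label{eq:tweedie}
\nabla\log f(x)=\E_xM-x,\qquad \Delta\log f(x)=\mathrm{Var}_xM-d.
\end{equation}

One notion of access will serve for all three upper bounds. A
\emph{report} at $x$ is a triple $\omega=(\ell,v,V)$, drawn afresh from a
law $P_x$. We require $|\ell-\log f(x)-c_0|\leq\delta\leq1/10$, and that
one of the following holds for all $x$:
\begin{itemize}
\item[(R1)] $v\sim\nu_x$ and $V=0$.
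\item[(R2)] The components are Gaussian, $\|v-\E_xM\|\leq1/10$, and
$|V-\mathrm{Var}_xM|\leq1/10$.
\end{itemize}

Our chains have states $\bx=(x,\omega)$, and densities are taken with
respect to $\Lambda(\df\bx)=\df x\,P_x(\df\omega)$. Let $w>0$ be
$\Lambda$-integrable, and let $q(x,\cdot)$ be the $\mathrm N_d(x,I_d/d)$
density. The kernel $K_w$ proposes $x'\sim q(x,\cdot)$, obtains a report at
$x'$, and accepts the resulting state $\bx'$ with probability
$1\wedge[w(\bx')/w(\bx)]$. It is reversible with respect to $w\Lambda$. For
bounded $g$, its unnormalized Dirichlet form is
\[
\cE_w(g)=\int g\,(g-K_wg)\,w\,\df\Lambda
=\frac12\iint[w(\bx)\wedge w(\bx')]\,q(x,x')\,[g(\bx)-g(\bx')]^2\,
\Lambda(\df\bx)\Lambda(\df\bx').
\]
Thus $\cE_w$ is increasing and homogeneous in $w$, and
\begin{equation}\label{ine:super}
w\geq\int w_m\,\nu(\df m)\quad\Longrightarrow\quad
\cE_w(g)\geq\int\cE_{w_m}(g)\,\nu(\df m).
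\end{equation}
The operator $K_w$ is positive semi-definite, because $q(x,x')$ and
$w(\bx)\wedge w(\bx')$ are positive semi-definite kernels.

A probability density $h$ on $\R^d$ is also a density with respect to
$\Lambda$. Write $hg=\int gh\,\df\Lambda$,
$\|g\|_h^2=\int g^2h\,\df\Lambda$, and $h^m(x)=h(x-m)$. Call $h$
\emph{regular} if $-\log h$ is $(a/2)$-strongly convex with a $1$-Lipschitz
gradient. The following lemma is proved in Appendix~\ref{app:regular}.

\begin{lemma}\label{lem:regular}
Let $\gamma=10^6d/a$. Suppose that $w\geq bh$ and $w\geq b'h'$, where
$b,b'>0$ and $h,h'$ are regular. Then, for bounded $g$,
\[
b\|g-hg\|_h^2\leq\gamma\,\cE_w(g),\qquad
(hg-h'g)^2\int(bh\wedge b'h')\,\df x\leq4\gamma\,\cE_w(g).
\]
\end{lemma}

We also need the overlap of two translates with unequal weights.

\begin{lemma}\label{lem:overlap}
Let $h$ be a positive probability density such that $\nabla\log h$ is
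$(1/\tau)$-Lipschitz. If $s>0$, $\|m\|\leq s$, and $0<b\leq1$, then
\[
\int(h\wedge bh^m)\,\df x\geq e^{-N^2/2-N},\qquad
N=\frac{s}{2\sqrt\tau}+\frac{\sqrt\tau}{s}\log\frac1b.
\]
\end{lemma}

\begin{proof}
Put $\sigma=s/\sqrt\tau$, $u=m/\sigma$, and $S(x)=u^\top\nabla\log h(x)$.
Smoothness gives
\begin{equation}\label{ine:shift}
h(x+tu)\geq h(x)\,e^{tS(x)-t^2/2},\qquad t\in\R.
\end{equation}
Integrating at $\pm t$ yields $\int\cosh(tS)\,h\leq e^{t^2/2}$, and letting
$t\to0$ shows that $\int S^2h\leq1$. Now use \eqref{ine:shift} at $t=N$ and
at $t=N-\sigma$. Since $be^{-(N-\sigma)^2/2}=e^{-N^2/2}$ and
$|N-\sigma|\leq N$,
\[
(h\wedge bh^m)(x+Nu)\geq h(x)\,e^{-N^2/2-N|S(x)|}.
\]
Integrate and apply Jensen's inequality.
\end{proof}

Finally, we record a consequence of \citet[Proposition~2]{qin}. Here
$\|g\|_{\rm osc}$ is the essential supremum of $g$ minus its essential
infimum.

\begin{proposition}\label{pro:qin}
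Let $T$ be a positive semi-definite Markov kernel, reversible with respect
to a probability measure $\varpi$. Suppose that, for some $S\geq1$, $B>0$,
and all bounded $g$,
\[
\mathrm{Var}_\varpi(g)\leq S\int g\,(g-Tg)\,\df\varpi+B\|g\|_{\rm osc}^2.
\]
Then $\mathrm{TV}(\mu T^t,\varpi)^2\leq
\chi^2(\mu\,\|\,\varpi)\,(e^{-t/S}/4+B)$ for every initial law $\mu$ and
positive integer $t$.
\end{proposition}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider the Gaussian case with $R\geq R_0$ and $d\geq R^4$. Suppose that
an algorithm makes at most
\[
\delta\exp(c_\star R^2-CR)
\]
calls in total to \Lat, \Den, \Met, and \Gib. Then, for some $\nu$ of
diameter at most $R$ and some admissible errors in \Den, its output law is
at total variation distance at least $0.99$ from $f$. One atom of $\nu$ has
mass $1-e^{-R}$. If \Den\ is not used, the factor $\delta$ can be omitted.
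\end{theorem}

We may assume that $d=\lceil R^4\rceil$. Indeed, if independent standard
normal coordinates are appended to a target, each oracle for the enlarged
target can be simulated by one call for the original target.

\subsection{A hidden component}

Set
\[
R_1^2=R^2-4R,\qquad s^2=\frac{R_1^2}{\sqrt2},\qquad r^2=R_1^2-s^2,\qquad
t^2=s^2-r^2,\qquad n=\lceil e^{t^2/2}\rceil.
\]
Since $r^2/s^2=t^2/R_1^2=\sqrt2-1$ and $(\sqrt2-1)^2=2c_\star$,
\begin{equation}\label{eq:J}
J:=\frac{r^2(t-2)^2}{2s^2}=c_\star R^2-O(R).
\end{equation}
Let $m\sim\mathrm N_d(0,s^2I_d/d)$. The next lemma provides the cloud. Its
proof is in Appendix~\ref{app:cloud}.

\begin{lemma}\label{lem:cloud}
There are points $u_1,\dots,u_n\in\R^d$ and a set $\mathsf G\subset\R^d$,
with $\Pr(m\in\mathsf G)\geq1-e^{-R}$, such that:
\begin{enumerate}
\item[(i)] $\|u_i\|^2\leq r^2+4R$ for all $i$, and
$\max_iu_i^\top x\geq r(t-2)\|x\|/\sqrt d$ for all $x\in\R^d$.
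\item[(ii)] If $m\in\mathsf G$, then $\{0,u_1,\dots,u_n,m\}$ has diameter
at most $R$, $\|m\|^2\geq s^2-4R$, and every coordinate of $m$ lies in
$[-1,1]$.
\end{enumerate}
\end{lemma}

For $m\in\mathsf G$, take
\[
\nu=(1-e^{-R})\,\delta_m+\nu^\circ,\qquad
\nu^\circ=\frac{e^{-R}}2\Bigl(\delta_0+\frac1n\sum_{i=1}^n\delta_{u_i}\Bigr).
\]
Let $f^\circ$ be the part of $f$ contributed by $\nu^\circ$; it does not
depend on $m$. Then $f^\circ=(1-\pi_m)f$, where $\pi_m(x)=\nu_x(\{m\})$.
Although $m$ carries almost all the mass, no query point chosen
independently of $m$ gives it much conditional probability on average.

\begin{proposition}\label{pro:hidden}
For every $x\in\R^d$,
$\E[\pi_m(x)\ind_{\mathsf G}(m)]\leq\exp(-c_\star R^2+CR)$.
\end{proposition}

\begin{proof}
Put $y=\|x\|/\sqrt d$, so that $m^\top x\sim\mathrm N(0,s^2y^2)$. For
$m\in\mathsf G$, Lemma~\ref{lem:cloud} and $n\leq2e^{(s^2-r^2)/2}$ give
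\[
\pi_m(x)\leq
\frac{2e^Re^{m^\top x-\|m\|^2/2}}{1+n^{-1}\sum_ie^{u_i^\top x-\|u_i\|^2/2}}
\leq e^{6R}\min\bigl\{e^{m^\top x-s^2/2},\,e^{m^\top x-r(t-2)y}\bigr\}.
\]
Suppose that $y\geq r(t-2)/s^2$, and set $\theta=r(t-2)/(s^2y)\leq1$. Using
$\pi_m\leq\pi_m^\theta$ and the second term of the minimum, the expectation
is at most
\[
e^{6R}\exp[\theta^2s^2y^2/2-\theta r(t-2)y]=e^{6R-J}.
\]
For smaller $y$, the first term gives
$e^{6R+s^2y^2/2-s^2/2}\leq e^{6R+J-s^2/2}$. This is also at most
$e^{6R-J}$, because $s^2\geq4J$. Apply \eqref{eq:J}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Run the algorithm with the four oracles built from $\nu^\circ$ and
$f^\circ$, taking $c_0=0$. This \emph{null run} is independent of $m$. For
$m\in\mathsf G$, couple it with the true run, one call at a time. If the
runs agree so far, the probability of a disagreement at the next call is
bounded as follows.

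\begin{itemize}
\item For \Lat, it is at most $\pi_m(x)$.

\item For \Met, it is at most $\pi_m(x)+\pi_m(x')$. Indeed, the true and
null success probabilities satisfy $p^\circ\geq[1-\pi_m(x')]p$ and
$p\geq[1-\pi_m(x)]p^\circ$.

\item For \Gib, it is at most the conditional probability of the atom $m$
given $x_{-i}$. Let $\tilde x$ be $x$ with its $i$th coordinate set to
zero. The odds of that atom given $x_{-i}$ are at most $e^{m_i^2/2}$ times
its odds given $\tilde x$. This gives the bound $2\pi_m(\tilde x)$.

\item For \Den, let the true oracle return the null answer when
$\pi_m(x)\leq\delta/R^2$, and the exact answer otherwise. These errors are
admissible. In the first case $|\log f-\log f^\circ|\leq2\pi_m$, and by
\eqref{eq:tweedie} the gradients differ by at most $R\pi_m$ and the
Laplacians by at most $R^2\pi_m$. The probability of a disagreement is at
most $R^2\pi_m(x)/\delta$.
\end{itemize}

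Sum these bounds along the null run and integrate over $m\in\mathsf G$,
using independence and Proposition~\ref{pro:hidden}. If the constant in the
theorem is large enough, the probability that $m\in\mathsf G$ and the runs
ever disagree is at most $e^{-R}$.

Let $\mathsf S_m=\{x:m^\top x\geq R^2/2,\ \|x\|\leq2\sqrt d\}$. For every
fixed $x$, the Gaussian tail bound gives
$\Pr(x\in\mathsf S_m)\leq e^{-R^2/32}$. The same bound therefore holds for
the null output. Hence, for some $m\in\mathsf G$, the true output lies in
$\mathsf S_m$ with probability at most
$(e^{-R}+e^{-R^2/32})/(1-e^{-R})$.

On the other hand, $0.7R^2\leq\|m\|^2\leq R^2$ and $d\geq R^4$. So the mass
of $\mathsf S_m$ under $\mathrm N_d(m,I_d)$, and thus under $f$, tends to
one as $R\to\infty$, uniformly in $m\in\mathsf G$. \qed

\section{A Matching Sampler}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $R\geq R_0$, and suppose that reports satisfying (R1) or (R2) are
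available. There is an algorithm that uses at most
\[
(d/a)^C\exp(c_\star R^2+CR)
\]
reports and has total variation error at most $2\delta+e^{-R}/2$, for every
$\nu$ of diameter at most $R$.
\end{theorem}

\subsection{Overview}

The algorithm maintains a number $s\leq R$ and an origin such that
\begin{equation}\label{ine:invariant}
\|m\|\leq s\quad\text{for all }m\in\operatorname{supp}\nu.
\end{equation}
Moving the origin translates both $x$ and $m$, and leaves $\xi$ unchanged.
Replacing $R$ by $R+1$ only affects $C$, so we may assume that the diameter
is at most $R-1$. Then \eqref{ine:invariant} holds with $s=R$ if the origin
is placed at the vector $v$ of any report.

By shifting $\xi$ and $\nu$ in opposite directions at the outset, we may
assume that $\xi$ is minimized at $0$. Subtract a constant so that
$\xi(0)=0$, and let $h_0\propto e^{-\xi}$ be the component density. Define
\[
F_m(x)=e^{\xi(x)-\xi(x-m)},\qquad F=\int F_m\,\nu(\df m)=f/h_0.
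\]

Reports determine $F$ only up to a constant, which we guess. Let $\ell_0$
be the first entry of a report at the current origin. The \emph{guesses}
are, in this order,
\[
\hat F(\bx)=2^{-i}\exp[\ell-\ell_0+\xi(x)],\qquad
i=\lceil R^2\rceil,\lceil R^2\rceil-1,\dots,-2.
\]
Given $\ell_0$, each guess satisfies
$\lambda F/2\leq\hat F\leq2\lambda F$, where $\lambda=2^{-i}\lambda_0$ for
a constant $\lambda_0$. Since $e^{-R^2/2}\leq F(0)\leq1$, we have
$1/2\leq\lambda_0\leq2e^{R^2/2}$. The first guess with $\lambda\geq2$ is
called \emph{good}. It has $\lambda\leq4$, so $F\leq\hat F\leq8F$.

When $s^2>0.68R^2$, set
\[
r^2=R^2-s^2,\qquad \tau=2\wedge(s^2/r^2-1),\qquad \rho^2=r^2+5R,
\]
with $\tau=2$ if $r=0$. Note that $9/8\leq\tau\leq2$ and
$\tau r^2\leq R^2/2$. For $j=0,\dots,d$, put $\tau_j=\tau^{j/d}$ and
$H_j=e^{(\tau_j-1)\rho^2/2}$, and let $h_j$ be the regular density
proportional to $e^{-\xi/\tau_j}$. The search weight and the set it looks
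for are
\begin{equation}\label{eq:search}
w=\sum_{j=0}^dh_j\Bigl(1+\frac{\hat F}{H_j}\Bigr),\qquad
\A=\{\bx:\|v\|^2+V\geq r^2+3R\}.
\end{equation}

Let $n=\lceil(d/a)^Ce^{c_\star R^2+CR}\rceil$ for a large enough $C$. The
algorithm has two stages.
\begin{itemize}
\item \textsf{Search}: While $s^2>0.68R^2$, run $K_w$ for $n$ steps from
$h_d$, once for each guess. If some run visits $\A$, take the vector $v$ at
that state, move the origin to $v/(4R)$, decrease $s^2$ by $1/4$, and
repeat. If no run visits $\A$, end the search.

\item \textsf{Output}: For each guess in order, perform $\lceil3R\rceil$
independent trials. A trial runs $K_{h_0(1+\hat F)}$ for $n$ steps from
$h_0$ and retains the final $x$ with probability $\hat F/(1+\hat F)$.
Return the first retained point, or the origin if there is none.
\end{itemize}

For the analysis, put $\zeta=e^{-4R}$ and
$\mathsf O=\{m:\|m\|^2>0.68R^2\}$.

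\subsection{The search stage}

A visit to $\A$ justifies the smaller ball. This is the step that uses the
bound on the diameter.

\begin{lemma}\label{lem:shrink}
Each update in \textsf{Search} preserves \eqref{ine:invariant}.
\end{lemma}

\begin{proof}
Let $(v_0,q_0)$ be $(v,\|v\|^2)$ under (R1), and $(\E_xM,\E_x\|M\|^2)$
under (R2). In both cases, every $m\in\operatorname{supp}\nu$ satisfies
\[
\|m\|^2-2m^\top v_0+q_0\leq R^2.
\]
Moreover, $\|v-v_0\|\leq1/10$, $\|v\|^2\leq2R^2$, and
$\bigl|\|v\|^2+V-q_0\bigr|\leq R$. On $\A$ we thus have
$R^2-q_0\leq s^2-2R$. With $\theta=1/(4R)$,
\[
\|m-\theta v\|^2
\leq(1-\theta)s^2+\theta(s^2-2R)+\frac{\theta R}5+2\theta^2R^2
\leq s^2-\frac14.\qedhere
\]
\end{proof}

The next lemma, proved in Appendix~\ref{app:ladder}, describes the
temperature ladder.

\begin{lemma}\label{lem:ladder}
For $j<d$, $h_{j+1}\geq h_j/2$. For all $j$ and $m$,
$\int h_jF_m\,\df x\leq e^{(\tau_j-1)\|m\|^2/2}$.
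\end{lemma}

The constant $c_\star$ enters through the following inequality.

\begin{proposition}\label{pro:key}
Let $w$ be given by \eqref{eq:search} with the good guess. For every
$j\in\{0,\dots,d\}$ and bounded $g$,
\[
\|g-h_dg\|^2_{\nu*h_j}\leq\Gamma\,\cE_w(g),\qquad
\Gamma=36d^2\gamma\,e^{c_\star R^2+CR}.
\]
\end{proposition}

\begin{proof}
Let $w_m=\sum_kh_k(1+F_m/H_k)$, so that $w\geq\int w_m\,\nu(\df m)$. Put
$b=e^{-(1-1/\tau)\rho^2/2}$. Clearly $w_m\geq h_d$. Since
$1+z\geq z^{1/\tau_k}$ for $z\geq0$, we also have
\[
w_m\geq h_k(F_m/H_k)^{1/\tau_k}=H_k^{-1/\tau_k}h_k^m\geq b\,h_k^m
\quad\text{for every }k.
\]
For $m\in\operatorname{supp}\nu$, Lemma~\ref{lem:overlap} gives
$\int(h_d\wedge bh_d^m)\geq\alpha:=e^{-N^2/2-N}$, where
\[
N=\frac{s^2+(\tau-1)\rho^2}{2s\sqrt\tau}=N_0+O(1),\qquad
N_0=\frac{s^2+(\tau-1)r^2}{2s\sqrt\tau}.
\]
Write $y=s^2/R^2$. If $y\leq3/4$, then $\tau=s^2/r^2-1$ and
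\[
\frac{N_0^2}2=\frac{r^2(s^2-r^2)}{2s^2}
=\Bigl(\frac32-y-\frac1{2y}\Bigr)R^2\leq c_\star R^2.
\]
If $y>3/4$, then $\tau=2$ and $N_0^2/2=R^2/(16y)<R^2/12<c_\star R^2$. In
either case, $\alpha\geq e^{-c_\star R^2-CR}$.

Note that $\alpha\leq b$, and that
$\int(bh_k^m\wedge bh_{k+1}^m)\geq b/2$ by Lemma~\ref{lem:ladder}. Apply
Lemma~\ref{lem:regular} along the sequence
$h_d,h_d^m,h_{d-1}^m,\dots,h_j^m$ to obtain
\begin{align*}
\|g-h_dg\|_{h_j^m}
&\leq|h_dg-h_d^mg|+\sum_{k=j}^{d-1}|h_{k+1}^mg-h_k^mg|
+\|g-h_j^mg\|_{h_j^m}\\
&\leq(2+3d+1)\sqrt{\gamma\,\cE_{w_m}(g)/\alpha}.
\end{align*}
Square, integrate with respect to $\nu$, and use \eqref{ine:super}.
\end{proof}

The total mass of $w$ can be exponentially large. What matters for the time
to reach $\A$ is the mass outside $\A$, and the factors $H_j$ keep that
mass small.

\begin{proposition}\label{pro:search}
If $\nu(\mathsf O)\geq\zeta$, then the search run with the good guess
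visits $\A$ with probability at least $1-e^{-2R}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the mass outside $\A$.}
Let $p(x)$ be the probability that a report at $x$ gives a state outside
$\A$, and let $F_{\rm in}=\int_{\|m\|\leq\rho}F_m\,\nu(\df m)$. We claim
that $pF\leq RF_{\rm in}$. Under (R1),
\[
p(x)\leq\nu_x(\|m\|\leq\rho)=F_{\rm in}(x)/F(x).
\]
Under (R2), $p(x)>0$ forces $\E_x\|M\|^2\leq r^2+4R$. Markov's inequality
then gives $F_{\rm in}(x)/F(x)\geq R/\rho^2\geq1/R$. This proves the claim.
By Lemma~\ref{lem:ladder},
\begin{equation}\label{ine:mass}
\int h_j\,pF\,\df x\leq RH_j,\qquad\text{and hence}\qquad
W:=\int_{\A^c}w\,\df\Lambda\leq(d+1)(1+8R).
\end{equation}

\emph{Step 2: some $\nu*h_j$ gives $\A$ mass at least $\zeta/4$.}
Under (R1), take $j=0$. If $x\sim f$, then $v\sim\nu$, and $v\in\mathsf O$
implies $\bx\in\A$. So the mass is at least $\nu(\mathsf O)$.

Under (R2), take $j=d$. For $m\in\mathsf O$, the half-space
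$\mathsf H_m=\{x:m^\top x\geq\|m\|^2\}$ has mass $1/2$ under $h_d^m$. On it
$F_m\geq e^{0.34R^2}$, so
\[
h_d^m=h_dF_m^{1/\tau}\leq h_dF_m\,e^{-0.34(1-1/\tau)R^2}.
\]
Using \eqref{ine:mass}, $\tau\rho^2/2\leq R^2/4+5R$, and $1-1/\tau\geq1/9$,
\[
\int_{\mathsf O}\int_{\mathsf H_m}h_d^m\,p\,\df x\,\nu(\df m)
\leq RH_d\,e^{-0.34(1-1/\tau)R^2}
\leq R\,e^{-(0.09R^2-5R)/9}\leq\frac\zeta4.
\]
The mass of $\A$ is therefore at least
$\nu(\mathsf O)/2-\zeta/4\geq\zeta/4$.

\emph{Step 3: the hitting time.}
Let $T\geq0$ be the first time at which the chain is in $\A$, and let
$g(\bx)$ be the expectation of $T\wedge n$ when the chain starts at $\bx$.
Then $0\leq g\leq n$, $g=0$ on $\A$, and $g-K_wg\leq1$ on $\A^c$. It
follows that $\cE_w(g)\leq nW$. By Step~2 and Proposition~\ref{pro:key},
\[
\frac\zeta4(h_dg)^2\leq\|g-h_dg\|^2_{\nu*h_j}\leq\Gamma nW.
\]
For the chain started from $h_d$, we conclude that
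$\Pr(T\geq n)\leq h_dg/n\leq\sqrt{4\Gamma W/(\zeta n)}$. This is at most
$e^{-2R}$ by the choice of $n$.
\end{proof}

\subsection{The output stage}

\begin{proposition}\label{pro:output}
Assume \eqref{ine:invariant} and $\nu(\mathsf O)\leq\zeta$. Then
\textsf{Output} has total variation error at most $2\delta+CR^3e^{-2R}$.
\end{proposition}

\begin{proof}
Fix a guess with $\lambda\leq4$, and now let $w=h_0(1+\hat F)$. Then
\[
w\geq h_0,\qquad w\geq\frac\lambda4(h_0+f),\qquad w\leq h_0+2\lambda f.
\]
For $m\notin\mathsf O$, Lemma~\ref{lem:overlap} with $\tau=b=1$ gives
$\int(h_0\wedge h_0^m)\geq\alpha:=e^{-0.085R^2-R}$. By
Lemma~\ref{lem:regular},
\[
\|g-h_0g\|_{h_0^m}^2\leq9\gamma\,\cE_{h_0+h_0^m}(g)/\alpha.
\]
For $m\in\mathsf O$, the left-hand side is at most $\|g\|_{\rm osc}^2$.
Integrating and using \eqref{ine:super},
\[
\int(g-h_0g)^2w\,\df\Lambda
\leq\gamma\,\cE_w(g)+2\lambda\Bigl[\frac{36\gamma}{\alpha\lambda}\cE_w(g)
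+\zeta\|g\|_{\rm osc}^2\Bigr]
\leq\frac{73\gamma}\alpha\cE_w(g)+8\zeta\|g\|_{\rm osc}^2.
\]
The total mass of $w$ lies in $[1,9]$. Hence Proposition~\ref{pro:qin}
applies to $\varpi\propto w\Lambda$ with $S=73\gamma/\alpha$ and
$B=8\zeta$, and the initial $\chi^2$ divergence is at most $8$. Because
$0.085<c_\star$, we have $n\geq S\log(1/\zeta)$. So the final state of a
trial is within $9\sqrt\zeta=9e^{-2R}$ of $\varpi$ in total variation.

There are $O(R^3)$ trials up to and including those of the good guess. At a
total error of $CR^3e^{-2R}$, replace their final states by exact draws
from the respective measures $\varpi$. A retained point then has density
proportional to $\int e^\ell P_x(\df\omega)$, whichever guess produced it.
This density is at least $e^{-2\delta}f$, so it is within $2\delta$ of $f$.
With the good guess, the mass of $w$ is at least $2$, so each trial retains
its point with probability at least $1/2$. All these trials fail with
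probability at most $2^{-3R}\leq e^{-2R}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The search has at most $2R^2$ rounds, so the algorithm uses $O(R^4n)$
reports. If the search ends because $s^2\leq0.68R^2$, then
$\nu(\mathsf O)=0$ by Lemma~\ref{lem:shrink}. By
Proposition~\ref{pro:search} and a union bound over the rounds, the
probability that it ends with $\nu(\mathsf O)\geq\zeta$ is at most
$2R^2e^{-2R}$. Proposition~\ref{pro:output} completes the proof.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Density evaluations}

\begin{corollary}\label{cor:density}
In the Gaussian case with $R\geq R_0$, error $2\delta+e^{-R}$ is attained
with $d^Ce^{c_\star R^2+CR}$ calls to \Den. If $d\geq R^4$, a worst-case
error below $0.99$ requires at least $\delta e^{c_\star R^2-CR}$ calls.
\end{corollary}

\begin{proof}
By \eqref{eq:tweedie}, one call gives a report satisfying (R2). Apply
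Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\subsection{Latent draws}

Draws of the location, even noisy ones in the Gaussian case, are enough to
produce reports. Appendix~\ref{app:simulate} contains the proof of the
following.

\begin{proposition}\label{pro:simulate}
Let $R\geq R_0$. Suppose that at any $x$ one can draw
$\tilde M=M+\varsigma G$, where $M\sim\nu_x$, $G\sim\mathrm N_d(0,I_d)$ is
independent of $M$, and $\varsigma\geq0$ is known. Assume that
$\varsigma=0$ or that the components are Gaussian. Then error $e^{-R}$ is
attained with $[(1+\varsigma)d/a]^Ce^{c_\star R^2+CR}$ such draws.
\end{proposition}

\begin{corollary}\label{cor:latent}
Let $R\geq R_0$ and $0<a\leq1$. For every known $a$-strongly convex $\xi$
with $1$-Lipschitz gradient, error $e^{-R}$ is attained with
$(d/a)^Ce^{c_\star R^2+CR}$ calls to \Lat. If $d\geq R^4$, there is such a
$\xi$ for which a worst-case error below $0.99$ requires at least
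$e^{c_\star R^2-CR}$ calls.
\end{corollary}

\begin{proof}
Take $\varsigma=0$ in Proposition~\ref{pro:simulate}. The standard Gaussian
potential is $a$-strongly convex for every $a\leq1$, so
Theorem~\ref{thm:lower} gives the second assertion.
\end{proof}

\subsection{Proximal draws}

\begin{corollary}\label{cor:proximal}
In the Gaussian case, suppose that $\varrho=R/\sqrt{1+\eta}\geq R_0$. Then
error $e^{-\varrho}$ is attained with
$[d(1+1/\eta)]^Ce^{c_\star\varrho^2+C\varrho}$ calls to \Prox. If
$d\geq\varrho^4$, a worst-case error below $0.99$ requires at least
$e^{c_\star\varrho^2-C\varrho}$ calls.
\end{corollary}

\begin{proof}
Let $X\sim f$ and $Y\mid X\sim\mathrm N_d(X,\eta I_d)$. The law of
$Y'=Y/\sqrt{1+\eta}$ is a standard Gaussian mixture with location
$M'=M/\sqrt{1+\eta}$, whose support has diameter at most $\varrho$.
Moreover,
\[
X\mid Y=y,\,M\ \sim\
\mathrm N_d\Bigl(\frac{y+\eta M}{1+\eta},\ \frac\eta{1+\eta}I_d\Bigr).
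\]
If $X$ is a proximal draw at $y$, then
$[(1+\eta)X-y]/(\eta\sqrt{1+\eta})$ is thus distributed as
$M'+\eta^{-1/2}G$, with $M'$ drawn from its conditional law given $Y=y$.
Proposition~\ref{pro:simulate} samples $Y'$ with the stated cost and error,
and one more proximal draw produces $X$.

Conversely, the display shows that a latent draw for the law of $Y'$
simulates a proximal draw. Adding Gaussian noise to an approximate sample
of $X$ and rescaling gives a sample of $Y'$ with no larger error. Apply
Theorem~\ref{thm:lower} to the law of $Y'$.
\end{proof}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

We use Theorem~1 of \citet{alpw}, in the form given by
\citet[Proposition~24]{qin}. For an $a'$-strongly convex, $1$-smooth
potential, random-walk Metropolis with proposal covariance $\sigma^2I_d$
has spectral gap at least $10^{-4}a'\sigma^2e^{-2d\sigma^2}$. With $a'=a/2$
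and $\sigma^2=1/d$, this exceeds $1/\gamma$.

Let $\bar g(x)$ and $\mathrm{var}(x)$ be the mean and variance of
$g(x,\cdot)$ under $P_x$. Let $\mathrm{acc}(x)$ be the probability that
$K_h$ accepts a proposal from $x$. Then
\[
\cE_h(g)=\cE_h(\bar g)+\int h\cdot\mathrm{acc}\cdot\mathrm{var}\,\df x,
\qquad
\|g-hg\|_h^2=\|\bar g-h\bar g\|_h^2+\int h\cdot\mathrm{var}\,\df x.
\]
By Markov's inequality and symmetry, the proposed increment $z$ satisfies
both $\|z\|^2\leq2$ and $z^\top\nabla\log h(x)\geq0$ with probability at
least $1/4$. Such a proposal is accepted with probability at least $1/e$.
Hence $\mathrm{acc}\geq1/(4e)\geq1/\gamma$, and
$\|g-hg\|_h^2\leq\gamma\,\cE_h(g)$. The first claim follows from
$b\,\cE_h\leq\cE_w$.

For the second, write $hg-h'g=(g-h'g)-(g-hg)$. Apply the triangle
inequality in $L^2((bh\wedge b'h')\Lambda)$, and then the first claim to
each term. \qed

\subsection{Proof of Lemma~\ref{lem:cloud}}\label{app:cloud}

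Draw $u_1,\dots,u_n$ independently from $\mathrm N_d(0,r^2I_d/d)$, and
independently of $m$. Each pairwise difference among $0,u_1,\dots,u_n,m$ is
a centered isotropic Gaussian vector. Its mean squared norm is one of
$r^2$, $2r^2$, $s^2$, and $R_1^2$, all of which are at most $R_1^2$.

We use the standard bound
$\Pr(|\chi_d^2/d-1|>\varepsilon)\leq2e^{-d\varepsilon^2/8}$ for
$0<\varepsilon<1$. Take $\varepsilon=4/R$. Except with probability
$2(n+2)^2e^{-2R^2}$, all these squared norms are within relative error
$4/R$ of their means. Since $R_1^2(1+4/R)\leq R^2$, this gives the bounds
on the diameter and on the norms. Some coordinate of $m$ leaves $[-1,1]$
with probability at most $2de^{-R^2/2}$.

Take a $1/(2\sqrt d)$-net of the unit sphere with at most $(5\sqrt d)^d$
points. For a net point $e$, integrating the standard normal density over
$[t-1,t-1/2]$ shows that
\[
\Pr\bigl(u_i^\top e\geq r(t-1)/\sqrt d\bigr)
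\geq\frac{\exp[-(t-1/2)^2/2]}{2\sqrt{2\pi}}\geq\frac{\exp(t/2)}{6n}.
\]
Thus, except with probability $(5\sqrt d)^d\exp[-\exp(t/2)/6]$, every net
point has such a $u_i$. As $\|u_i\|\leq2r$, passing from the net to an
arbitrary unit vector loses at most $r/\sqrt d$. This gives (i).

Since $t\geq R/2$ and $d=\lceil R^4\rceil$, the total failure probability
is at most $e^{-R}$. Fix $u_1,\dots,u_n$ for which the conditional failure
probability is at most $e^{-R}$, and let $\mathsf G$ be the set of $m$ for
which there is no failure. \qed

\subsection{Proof of Lemma~\ref{lem:ladder}}\label{app:ladder}

Let $Z_j=\int e^{-\xi/\tau_j}\,\df x$ and $\theta=\tau^{-1/d}$. Convexity
and $\xi(0)=0$ give $\xi(\theta x)\leq\theta\xi(x)$, so
\[
Z_{j+1}=\int e^{-\theta\xi(x)/\tau_j}\,\df x
\leq\int e^{-\xi(\theta x)/\tau_j}\,\df x=\tau Z_j\leq2Z_j.
\]
Together with $\xi\geq0$, this proves the first claim.

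For the second, $x-m$ is the convex combination of $x$ and $x-\tau_jm$ with
weights $1-1/\tau_j$ and $1/\tau_j$. Since $\|x\|^2/2-\xi(x)$ is convex,
\[
\Bigl(1-\frac1{\tau_j}\Bigr)\xi(x)+\frac1{\tau_j}\xi(x-\tau_jm)
\leq\xi(x-m)+\frac{(\tau_j-1)\|m\|^2}2.
\]
Equivalently, $h_j(x)F_m(x)\leq e^{(\tau_j-1)\|m\|^2/2}h_j(x-\tau_jm)$.
Integrate over $x$. \qed

\subsection{Proof of Proposition~\ref{pro:simulate}}\label{app:simulate}

We simulate the algorithm of Theorem~\ref{thm:upper} with
$\delta=e^{-R}/8$, for which its error is at most $3e^{-R}/4$. Let $n_*$ be
its bound on the number of reports, and let $\varepsilon=e^{-R}/(12n_*)$.
Then $\log(1/\varepsilon)=O(R^2+\log(d/a))$.

\emph{The query points are not too far away.}
Every chain $K_w$ in the algorithm starts from a density bounded by $w$.
Since $w\Lambda$ is invariant, so is the bound: each later state has
density at most $w$. By convexity, $F_m(x)\leq e^{m^\top\nabla\xi(x)}\leq
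e^{R\|x\|}$. Also $h_j(x)\leq e^{-a\|x\|^2/4}$, because $Z_j\geq1$, and
every guess has $\lambda\leq8e^{R^2/2}$. Hence
\[
w(\bx)\leq17(d+1)\exp(R^2/2+R\|x\|-a\|x\|^2/4).
\]
The proposal increments are $\mathrm N_d(0,I_d/d)$. Therefore each query
lies within $D=(dR/a)^C$ of the current origin, except with probability
$\varepsilon$. That origin is within $R$ of every point of the support.

\emph{Estimating a report.}
We use the median-of-means estimator. It finds the mean of a scalar
variable with variance at most $\sigma^2$ to within $\epsilon$, with
failure probability $\varepsilon'\leq1/2$, from
$O((1+\sigma^2/\epsilon^2)\log(1/\varepsilon'))$ independent copies.

If $\tilde M,\tilde M'$ are independent draws at $x$, then the coordinates
of $\tilde M$ are unbiased for those of $\E_xM$, and
$\|\tilde M-\tilde M'\|^2/2-d\varsigma^2$ is unbiased for
$\mathrm{Var}_xM$. All these variances are at most
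$C(R^2+d\varsigma^2)^2$. Begin by estimating $\E_xM$ at an arbitrary point.
Except with probability $\varepsilon$, this gives a point $x_0$ within
distance one of the convex hull of the support. Take the algorithm's first
report at $x_0$.

For a query $x$, let $U$ be uniform on $[0,1]$, and draw $\tilde M$ at
$x_U=x_0+U(x-x_0)$. We have $\nabla\log f(x)=-\E_x\nabla\xi(x-M)$, and
$\nabla\xi$ is linear whenever $\varsigma>0$. Thus
\[
\E\bigl[-(x-x_0)^\top\nabla\xi(x_U-\tilde M)\bigr]=\log f(x)-\log f(x_0).
\]
If $\|x-x_0\|\leq2D$, the variable in brackets has second moment at most
$CD^2(D^2+d\varsigma^2)$.

For such $x$, $[(1+\varsigma)d/a]^Ce^{CR}$ draws therefore give $\ell$ to
within $\delta$, with $c_0=-\log f(x_0)$, and give $\E_xM$ and
$\mathrm{Var}_xM$ to within $1/10$, except with probability $\varepsilon$.
When $\varsigma>0$, use the last two estimates as $v$ and $V$. When
$\varsigma=0$, let $v$ be one further independent draw and set $V=0$.

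\emph{Coupling.}
Given $x_0$, define $P_x$ for $\|x-x_0\|\leq2D$ as the law of this triple,
conditioned on the estimates being accurate. For other $x$, use a report
without errors. These laws satisfy (R1) if $\varsigma=0$ and (R2)
otherwise. Run the algorithm with the estimates, and abort if it queries a
point with $\|x-x_0\|>2D$. This run can be coupled to a run with valid
reports, except with probability $(2n_*+1)\varepsilon\leq e^{-R}/4$. The
total error is at most $e^{-R}$. \qed

\end{document}
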